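\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\tr}{{\mathsf T}}
\newcommand{\vh}{v_{\mathrm{h}}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Linearized Leading Cruise Control with Identical Drivers: Shift Invariance and a Short Proof of Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A connected and autonomous vehicle (CAV) can influence the human drivers behind it through its own acceleration. For the linearized model with identical drivers, whose car-following coefficients are $\alpha_1>0$, $\alpha_2$ and $\alpha_3$, Wang, Zheng, Chen, Xu and Li proved that the CAV and any number of followers are controllable when $\alpha_1-\alpha_2\alpha_3+\alpha_3^2\neq0$. In this paper, we give a short proof of their theorem that needs no eigenvalues, transfer functions or case distinctions. One matrix identity shows that the controllable subspace is invariant under shifting the state back by one vehicle, so that one actuated vehicle reaches the same states as a fully actuated string. Under the same assumptions, and with the inputs known, this invariance also proves their observability theorems.
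\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{utomated} vehicles will share the road with human-driven vehicles (HDVs) for a long time, and it matters how much of the surrounding traffic a few of them can regulate. On a ring road, experiments show that one connected and autonomous vehicle (CAV) can damp stop-and-go waves~\cite{stern}, and a controllability analysis supports this observation~\cite{ring}. On an open road, Connected Cruise Control (CCC) lets a CAV react to several HDVs in front of it~\cite{orosz}. Leading Cruise Control (LCC), introduced by Wang, Zheng, Chen, Xu and Li~\cite{lcc}, adds the HDVs behind. The main theorem of~\cite{lcc} states that, in the linearized model with identical drivers, the CAV and all its followers are controllable under one algebraic condition on the driver coefficients. Later work on data-driven control builds on this theorem~\cite{deep}.

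The existing proofs that we know of are spectral. The proof in~\cite{lcc} applies the Popov--Belevitch--Hautus (PBH) test, separates two cases according to the eigenvalue, and in each case solves for a left eigenvector vehicle by vehicle. A version with three cases appears in~\cite[Theorem~2]{chen}. The theorem can also be deduced from general results. One option is the criterion for chains of identical systems in~\cite[Corollary~3.4]{mimo}, which rests on a PBH argument with the same two cases; see~\cite{hara,fuhrmann} for related network criteria. Another is the textbook route of computing the transfer function of the string, excluding pole--zero cancellations, and invoking the theory of minimal realizations or series connections~\cite{gilbert,kailath}. These deductions are brief, but they leave the decisive step to the general result.

\subsection{Notion of Shift Invariance}

Let $Z$ be the operator that passes the state of each vehicle to the vehicle behind it. We call a subspace \emph{shift invariant} if $Z$ maps it into itself. A shift invariant subspace that contains the input direction of the CAV contains the corresponding direction of every follower. Hence, if the controllable subspace is shift invariant, we may proceed as though every vehicle were actuated, and controllability is then evident.

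Shift invariance comes from a single identity. When the input is measured relative to the human driving law, the system matrix $A$ satisfies
\begin{equation*}
A^2+\alpha_2A+\alpha_1I=Z(\alpha_3A+\alpha_1I),
\end{equation*}
where $\alpha_1>0$, $\alpha_2$, $\alpha_3$ are the driver coefficients. The condition of~\cite{lcc} makes the last factor invertible, so every subspace preserved by $A$ is preserved by $Z$.

The ingredients have precedents. The change of input is taken from~\cite{ring,lcc}. The identity is the Cayley--Hamilton formula for a $2\times2$ matrix with commuting entries. Its scalar form is the eigenvalue equation in the ring-road analysis of~\cite{ring}, and it corresponds to the generalized frequency variable of Hara, Hayakawa and Sugata~\cite{hara}, who reduced the controllability of homogeneous networks to that of their interconnection. Our step is to apply the identity to invariant subspaces rather than to eigenvalues, which, to our knowledge, has not been done for this model.

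\subsection{Contributions}

The theorems below are known, and our contribution lies in their proofs. As in~\cite{lcc}, all of them concern the linearized model with identical drivers.

\begin{itemize}
\item We prove the controllability results~\cite[Theorems~1 and~2]{lcc} under their original condition, for any number of vehicles. The argument consists of squaring a $2\times2$ block matrix, checking that one map is injective, and comparing dimensions. The only control-theoretic tool is the sufficiency of Kalman's rank condition, which is proved in the Appendix.
\item We derive the observability results~\cite[Theorems~3 and~4]{lcc} from the same lemma, under the same condition and with the inputs known. In~\cite{lcc}, these are stated with an indication of a further PBH argument.
\end{itemize}

Section~\ref{Sec:Model} recalls the model, Section~\ref{Sec:Main} contains the proofs, and Section~\ref{Sec:End} closes with the scope of the method.

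\section{Theoretical Modeling Framework}
\label{Sec:Model}

We recall the general model of~\cite{lcc} and its three special cases, and then express the basic case through the shift.

\subsection{Linearized Dynamics of the General System}

The vehicles in a single lane are numbered $-m,\ldots,n$ from front to back. Vehicle $0$ is the CAV and the others are HDVs. We write $s_i$ and $v_i$ for the deviations of the spacing and velocity of vehicle $i$ from equilibrium. Each HDV obeys
\begin{equation}\label{Eq:HDV}
\dot s_i=v_{i-1}-v_i,\qquad
\dot v_i=\alpha_1s_i-\alpha_2v_i+\alpha_3v_{i-1},
\end{equation}
while the CAV, with control input $u$, obeys
\begin{equation}\label{Eq:CAV}
\dot s_0=v_{-1}-v_0,\qquad \dot v_0=u.
\end{equation}
Here $v_{-m-1}=\vh$ is the velocity deviation of a head vehicle, regarded as a given signal. Both $u$ and $\vh$ are taken to be continuous. Equations~\eqref{Eq:HDV} and~\eqref{Eq:CAV} form the \emph{general LCC system}.

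In~\cite{lcc}, the coefficients satisfy $\alpha_1>0$ and $\alpha_2>\alpha_3>0$. Our standing assumption is only that they are real and $\alpha_1\neq0$. The condition of interest is
\begin{equation}\label{Eq:Condition}
\delta:=\alpha_1-\alpha_2\alpha_3+\alpha_3^2\neq0.
\end{equation}

\subsection{Special Cases}

\emph{Free-Driving LCC (FD-LCC):} Nothing is ahead of the CAV. Thus $m=0$, the term $v_{-1}$ is dropped from~\eqref{Eq:CAV}, and $s_0$ stands for the negative of the CAV's position deviation.

\emph{Car-Following LCC (CF-LCC):} Here $m=0$ and $u=\alpha_1s_0-\alpha_2v_0+\alpha_3\vh+\hat u$, where $\hat u$ is the control input.

\emph{Connected Cruise Control (CCC):} Here $n=0$.

\subsection{Shift Form of the Dynamics}

Consider FD-LCC. Let $s=[s_0,\ldots,s_n]^\tr$ and $v=[v_0,\ldots,v_n]^\tr$, and write $x=(s,v)$ for the stacked state. On the standard basis $e_0,\ldots,e_n$ of $\mathbb R^{n+1}$, define the shift by $Ze_i=e_{i+1}$ for $i<n$ and $Ze_n=0$. Put
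\begin{equation*}
L=Z-I,\qquad M=\alpha_3Z-\alpha_2I.
\end{equation*}
These matrices also act on pairs componentwise; for example, $Z(s,v)=(Zs,Zv)$.

Substitute $u=\alpha_1s_0-\alpha_2v_0+\hat u$. Along any trajectory, each of $u$ and $\hat u$ determines the other, so the set of state trajectories is unchanged. FD-LCC then reads
\begin{equation}\label{Eq:Shift}
\dot x=Ax+B\hat u,\quad
A=\begin{bmatrix}0&L\\ \alpha_1I&M\end{bmatrix},\quad
B=\begin{bmatrix}0\\ e_0\end{bmatrix}.
\end{equation}

\section{Controllability and Observability \\ via Shift Invariance}
\label{Sec:Main}

This section establishes shift invariance and applies it first to the controllable subspace and then to the span of a trajectory.

\subsection{Controllability Analysis}

\begin{definition}[Controllability]
A group of state coordinates is \emph{controllable} if, for every $T>0$ and every initial state of the system, a suitable control input gives these coordinates any prescribed values at time $T$. A system is controllable if its full state is.
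\end{definition}

\begin{lemma}[Kalman's condition~\cite{kalman}; see the Appendix]\label{Lem:Kalman}
A single-input system $\dot x=Ax+Bu$ is controllable if
$\mathcal R=\operatorname{span}\{B,AB,A^2B,\ldots\}$
is the whole state space.
\end{lemma}

\begin{lemma}[Shift invariance]\label{Lem:Shift}
Let $A$ be as in~\eqref{Eq:Shift} and assume~\eqref{Eq:Condition}. If a subspace $\mathcal W$ satisfies $A\mathcal W\subseteq\mathcal W$, then $Z\mathcal W\subseteq\mathcal W$.
\end{lemma}

\begin{IEEEproof}
Since $L$ and $M$ commute,
\begin{equation*}
A^2=\begin{bmatrix}\alpha_1L&LM\\ \alpha_1M&\alpha_1L+M^2\end{bmatrix}=\alpha_1L+MA.
\end{equation*}
With $\Phi=\alpha_3A+\alpha_1I$, this says that
\begin{equation}\label{Eq:Identity}
A^2+\alpha_2A+\alpha_1I=Z\Phi.
\end{equation}
The map $\Phi$ is injective: if $(a,b)=\Phi(s,v)$, then
\begin{equation*}
b-\alpha_3a=\delta v,\qquad a=\alpha_1s+\alpha_3Lv,
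\end{equation*}
which determine $v$ and then $s$. As $\Phi\mathcal W\subseteq\mathcal W$, comparing dimensions gives $\Phi\mathcal W=\mathcal W$. Hence $Z\mathcal W=Z\Phi\mathcal W\subseteq\mathcal W$ by~\eqref{Eq:Identity}.
\end{IEEEproof}

The main theorem now follows directly.

\begin{theorem}[{\cite[Theorem~1]{lcc}}]\label{Thm:FD}
Under condition~\eqref{Eq:Condition}, FD-LCC is controllable for every number $n$ of followers.
\end{theorem}

\begin{IEEEproof}
The subspace $\mathcal R$ of~\eqref{Eq:Shift} is preserved by $A$, hence by $Z$. It therefore contains $Z^iB=(0,e_i)$ for $i=0,\ldots,n$, and so every vector $(0,v)$. It then also contains every vector $A(0,v)-(0,Mv)=(Lv,0)$. The matrix $L$ is invertible, being triangular with diagonal entries $-1$. Thus $\mathcal R$ is the whole space, and Lemma~\ref{Lem:Kalman} applies.
\end{IEEEproof}

\begin{corollary}\label{Cor:CF}
Under condition~\eqref{Eq:Condition}, CF-LCC is controllable for every $n$ and every given $\vh$.
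\end{corollary}

\begin{IEEEproof}
CF-LCC is~\eqref{Eq:Shift} with the extra term $w=(e_0,\alpha_3e_0)\vh$ on the right. Any term $w$ that is independent of the control only translates the set of attainable states $x(T)$, by the vector $\int_0^Te^{A(T-t)}w(t)\,dt$. This set thus remains the whole space.
\end{IEEEproof}

\begin{remark}
For $n\geq1$, condition~\eqref{Eq:Condition} is also necessary. By~\eqref{Eq:HDV}, the quantity $z=v_1-\alpha_3s_1$ satisfies $\dot z=\delta s_1-(\alpha_2-\alpha_3)z$, so no input affects it when $\delta=0$. The same combination appears in the left eigenvectors computed in~\cite{ring}.
\end{remark}

We next allow HDVs in front of the CAV.

\begin{theorem}[{\cite[Theorem~2]{lcc}}]\label{Thm:General}
In the general LCC system with a given $\vh$:
\begin{enumerate}
\item the states of vehicles $-m,\ldots,-1$ do not depend on $u$, and so are uncontrollable;
\item under condition~\eqref{Eq:Condition}, the joint state of vehicles $0,\ldots,n$ is controllable.
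\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The equations of vehicles $-m,\ldots,-1$ involve only their own states and $\vh$, which gives the first claim. After the substitution for $u$, vehicles $0,\ldots,n$ obey~\eqref{Eq:Shift} with the extra term $w=(e_0,0)v_{-1}$. This term is independent of the control, and we conclude as in Corollary~\ref{Cor:CF}.
\end{IEEEproof}

For CCC, the second group is the double integrator~\eqref{Eq:CAV} alone. The controllable part is then exactly $(s_0,v_0)$, whatever the value of $\delta$.

\begin{remark}
The proof of Lemma~\ref{Lem:Shift} is valid for any square matrix $Z$. Taking the cyclic shift, with $Ze_n=e_0$, turns~\eqref{Eq:Shift} into the ring-road model of~\cite{ring} after its change of input. Under~\eqref{Eq:Condition}, the proof of Theorem~\ref{Thm:FD} shows that $\mathcal R$ contains all $(s,v)$ with $s$ in the range of $L$, that is, with $\sum_is_i=0$. This hyperplane contains $B$ and the range of $A$, so it equals $\mathcal R$. We thus recover the case $\delta\neq0$ of the rank formula in~\cite[Theorem~2]{ring}.
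\end{remark}

\subsection{Observability Analysis}

We now ask which states can be recovered from a few measurements. The control input and, where present, $\vh$ are assumed known.

\begin{definition}[Observability]
A group of state coordinates is \emph{observable} if, for every $T>0$, any two trajectories on $[0,T]$ with the same control input, the same $\vh$ and the same measurements agree in these coordinates.
\end{definition}

By subtracting the two trajectories, it suffices to show that the coordinates vanish whenever the control input, $\vh$ and the measurements all vanish. The following consequence of shift invariance does this.

\begin{lemma}[A string at equilibrium at both ends]\label{Lem:Ends}
Assume~\eqref{Eq:Condition}. If vehicles $j,\ldots,k$ obey~\eqref{Eq:HDV} on $[0,T]$ and $v_{j-1}\equiv v_k\equiv0$, then $s_i\equiv v_i\equiv0$ for $j\leq i\leq k$.
\end{lemma}

\begin{IEEEproof}
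The stacked state of these vehicles obeys $\dot x=Ax$, with $A$ as in~\eqref{Eq:Shift} for $n=k-j$. The subspace $\mathcal W=\operatorname{span}\{x(t):0\leq t\leq T\}$ contains each $\dot x(t)=Ax(t)$, so it is preserved by $A$ and hence by $Z$. The last velocity coordinate vanishes on $\mathcal W$, and its value at $Z^{k-i}x(t)$ is $v_i(t)$. Thus $v\equiv0$, and $\alpha_1s=\dot v-Mv\equiv0$.
\end{IEEEproof}

\begin{theorem}[{\cite[Theorem~3]{lcc}}]\label{Thm:ObsFD}
In FD-LCC or CF-LCC, let $v_k$ be measured, where $1\leq k\leq n$. Then:
\begin{enumerate}
\item under condition~\eqref{Eq:Condition}, the states of vehicles $1,\ldots,k$ are observable;
\item the states of any vehicles behind $k$ are unobservable.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let the inputs and $v_k$ vanish. For CF-LCC, apply Lemma~\ref{Lem:Ends} to vehicles $0,\ldots,k$. For FD-LCC, the derivatives $(\dot s_i,\dot v_i)$, $1\leq i\leq k$, also obey~\eqref{Eq:HDV}, with $\dot v_0\equiv\dot v_k\equiv0$. They vanish by Lemma~\ref{Lem:Ends}. Equations~\eqref{Eq:HDV} then give $v_0=\cdots=v_k=0$ and $s_1=\cdots=s_k=0$. The second claim holds because no vehicle behind $k$ enters the equations of vehicle $k$ or of those ahead of it.
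\end{IEEEproof}

\begin{theorem}[{\cite[Theorem~4]{lcc}}]
In the general LCC system, let $s_0$, $v_0$ and $v_k$ be measured, where $0\leq k\leq n$. Then:
\begin{enumerate}
\item under condition~\eqref{Eq:Condition}, the states of vehicles $-m,\ldots,k$ are observable;
\item the states of any vehicles behind $k$ are unobservable.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
If the inputs and measurements vanish, so does $v_{-1}=\dot s_0+v_0$. Apply Lemma~\ref{Lem:Ends} to each of the groups $-m,\ldots,-1$ and $1,\ldots,k$ that is nonempty. The second claim follows as in Theorem~\ref{Thm:ObsFD}.
\end{IEEEproof}

In particular, under~\eqref{Eq:Condition} the full state is observable when $k=n$. The case $k=n=0$ shows that CCC is then observable from the CAV's own state.

\section{Conclusions}
\label{Sec:End}

For linearized LCC with identical drivers, $\alpha_1\neq0$ and $\delta\neq0$, every invariant subspace of the system matrix in~\eqref{Eq:Shift} is shift invariant. This one fact yields the controllability and observability theorems of~\cite{lcc} by elementary real linear algebra.

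The argument uses identical drivers to make the blocks of $A$ commute, so it does not cover heterogeneous strings. It also gives no bound on the control effort. A natural next question is whether~\eqref{Eq:Identity} can explain the rapid growth of the control energy with $n$ that was observed numerically in~\cite{lcc}.

\section*{Appendix: Proof of Kalman's Condition}

For completeness, we include the standard proof of Lemma~\ref{Lem:Kalman}. We have
\begin{equation*}
x(T)=e^{AT}x(0)+\int_0^Te^{A(T-t)}Bu(t)\,dt.
\end{equation*}
As $u$ ranges over the continuous functions, the integrals form a subspace. Let $\rho$ be orthogonal to it. The choice $u(t)=\rho^\tr e^{A(T-t)}B$ gives $\int_0^Tu(t)^2\,dt=0$, so $\rho^\tr e^{A\tau}B=0$ for $0\leq\tau\leq T$. Differentiating at $\tau=0$ gives $\rho^\tr A^jB=0$ for all $j\geq0$, and hence $\rho=0$. The integrals therefore fill the state space, and $x(T)$ can be prescribed freely. \hfill$\blacksquare$

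\end{document}
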